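# Stable weights in nonsmooth multiobjective bilevel optimization problems with a convex lower level

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel problems whose lower level has $q$ objectives and $m$ variables. The lower-level data are locally Lipschitz, convex in these variables, and satisfy the Slater condition. A weight vector is called stable at a point if the scalarized lower-level problem satisfies the coderivative condition of Levy, Poliquin and Rockafellar there, at all of its subgradients. For piecewise $C^2$ data, a class containing all semialgebraic data, we prove that the stable positive weights form a real algebraic set defined in degree at most $m$. Every real algebraic set of positive weights occurs when $m$ is large enough. The least number of positive weights that certify all the others, for every such problem, is $m+1$ if $q=2$ and has order $qm^2$ if $q\ge3$. One positive weight suffices if the data are in addition finite maxima of $C^2$ functions. Finally, if the objectives are strongly convex and each satisfies the coderivative condition separately, then the weak Pareto set is Lipschitz in the volume of the symmetric difference. This needs no piecewise smoothness, and it can fail for the Hausdorff distance.

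**Keywords** Multiobjective bilevel optimization · Partial second-order subdifferential · Coderivative · Full stability · Weighted sum · Weak Pareto map

**Mathematics Subject Classifications** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

In a multiobjective bilevel problem, a leader anticipates the reaction of a follower who has several criteria. When the follower's problem is convex, each possible reaction minimizes a weighted sum of these criteria. The leader therefore faces a continuum of scalar followers, one for each weight, and a regularity assumption on the lower level is a continuum of assumptions.

Problems of this kind were studied by Bonnel and Morgan (2006), Eichfelder (2010) and Chuong (2020), among others. The last paper extends the nonsmooth Karush–Kuhn–Tucker approach of Dempe and Zemkoho (2014) to the model

$$
V\text{-}\min_{x,y}\{(F_1(x,y),\dots,F_p(x,y))\mid y\in S(x),\ G_k(x)\le0,\ k=1,\dots,l\},\tag{P}
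$$

where $S(x)$ is the set of weak Pareto solutions of

$$
V\text{-}\min_y\{(f_1(x,y),\dots,f_q(x,y))\mid y\in C_x\},\qquad C_x:=\{y\in\mathbb R^m\mid g_t(x,y)\le0,\ t=1,\dots,r\}.
$$

We keep the assumptions of that paper throughout. All functions are locally Lipschitz, the functions $f_j(x,\cdot)$ and $g_t(x,\cdot)$ are convex, and the Slater condition holds at the reference parameter $\bar x\in\mathbb R^n$. We take $q\ge2$ and allow $r=0$.

Let $\Delta$ be the unit simplex of $\mathbb R^q$, and let $\Delta^\circ$ consist of its points with positive entries. For $\alpha\in\Delta$ put

$$
f_\alpha:=\sum_{j=1}^q\alpha_jf_j,\qquad L_\alpha(x,y):=\sum_{j=1}^q\alpha_j\partial_yf_j(x,y)+N(y;C_x).
$$

For $x$ near $\bar x$ and $y\in C_x$, this is the union of Chuong's sets $L(x,y,\alpha,\lambda)$ over the complementary multipliers $\lambda\ge0$.

**Definition 1.1** Let $\bar y\in C_{\bar x}$. A weight $\alpha\in\Delta$ is *stable* at $(\bar x,\bar y)$ if, for every $v\in L_\alpha(\bar x,\bar y)$,

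$$
(\xi,0)\in D^*L_\alpha(\bar x,\bar y,v)(0)\ \Longrightarrow\ \xi=0.\tag{1.1}
$$

We write $\Sigma(\bar x,\bar y)$ for the set of stable weights in $\Delta^\circ$.

Implication (1.1) is one of the two conditions by which Levy et al. (2000, Theorem 2.3) characterize full stability. The other is automatic under strong convexity. In that case, stability means that the follower's solution is Lipschitz in the leader's decision and the tilt, around every tilt that makes $\bar y$ optimal at $\bar x$.

Chuong (2020, Theorem 3.6) estimates the coderivative of $L$ at a vector $w$, under a second-order qualification condition, by means of the sets $\partial^2_yf_j(\bar x,\bar y,v^j)(\alpha_jw)$. At $w=0$, which is the case needed in (1.1), the weights disappear from these sets. This suggests two questions. *Does stability itself depend on the weights? If it does, how many weights must be examined to certify all of them?*

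We answer both for piecewise $C^2$ data (Definition 2.2), without any second-order qualification condition.

- The set $\Sigma(\bar x,\bar y)$ is cut out of $\Delta^\circ$ by polynomials of degree at most $m$ (Theorem 3.2). The degree does not depend on $n$, $q$, $r$ or the number of pieces. In particular, either all positive weights are stable or almost none is.
- Every real algebraic subset of $\Delta^\circ$ occurs for some $m$ (Theorem 3.4).
- A test that works for all such problems needs exactly $m+1$ positive weights if $q=2$. For $q\ge3$ the least number lies between $(q-2)m^2/4$ and $q(m+1)^2$ (Theorem 3.5).
- If the data are also finite maxima of $C^2$ functions, one stable positive weight makes every weight stable. If there is such a weight at each point of $S(\bar x)$ and the objectives are strongly convex, then $S$ is Lipschitz near $\bar x$ in the Hausdorff distance (Theorem 4.1).

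Stability of the $q$ objectives taken separately is not enough for the last conclusion (Example 4.2). For strongly convex objectives it does make $S$ Lipschitz in volume, even without piecewise smoothness (Theorem 4.3).

The earlier results on (1.1) known to us treat one scalar problem at a time. Second-order calculus (Mordukhovich and Rockafellar 2012) often gives only sufficient conditions for it, as Benko and Rockafellar (2024) point out. For smooth constraints, Lipschitz dependence can fail under the Slater condition (Robinson 1982), and it is recovered under constant rank assumptions (Ralph and Dempe 1995; Mordukhovich et al. 2017). Klatte and Kummer (2005) showed that, even for convex polynomial programs, it is not determined by derivatives up to a fixed order at the reference point. On the multiobjective side, Hamada and Ichiki (2019) study the dependence of the minimizer on the weights for fixed data. We know of no earlier description of the set of stable weights.

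Our proofs reduce the problem to smooth pieces, as in the theory of partial smoothness (Lewis 2002), and then apply Cramer's rule with the weights as unknowns. Two ideas come from algebraic complexity: the determinantal representations of Valiant (1979) and the dimension count of Heintz and Schnorr (1980). We do not know whether piecewise smoothness can be dropped from Theorem 3.2.

Section 2 collects definitions and two lemmas. Section 3 describes the stable weights. Section 4 treats the map $S$ and the leader's objectives.

## 2 Preliminaries and auxiliary results

We use the Euclidean norm and the induced matrix norm. The closed ball of radius $R$ about $0$ is $\mathbb B_R$, and $e^1,\dots,e^q$ are the vertices of $\Delta$. The symbol $N$ denotes the limiting normal cone (Rockafellar and Wets 1998). The coderivative of a multifunction $\Psi$ is

$$
D^*\Psi(z,v)(w):=\{\zeta\mid(\zeta,-w)\in N((z,v);\operatorname{gph}\Psi)\},
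$$

and $\partial^2_yf:=D^*(\partial_yf)$ is the partial second-order subdifferential.

By the Slater condition, we may fix $\hat y\in\mathbb R^m$, $\delta>0$ and an open ball $X$ about $\bar x$ such that

$$
g_t(x,\hat y)\le-\delta\qquad(x\in X,\ t=1,\dots,r).\tag{2.1}
$$

For $(\alpha,x,u)\in\Delta\times X\times\mathbb R^m$ define

$$
Y_\alpha(x,u):=\operatorname*{argmin}_{y\in C_x}\Big\{f_\alpha(x,y)+\tfrac12\|y-u\|^2\Big\}.
$$

Thus $y=Y_\alpha(x,u)$ if and only if $u-y\in L_\alpha(x,y)$, and $Y_\alpha(x,\cdot)$ is nonexpansive.

**Lemma 2.1** *The map $(\alpha,x,u)\mapsto Y_\alpha(x,u)$ is continuous. A weight $\alpha$ is stable at $(\bar x,\bar y)$ if and only if $Y_\alpha$ is Lipschitz around $(\bar x,u)$ for every $u$ with $Y_\alpha(\bar x,u)=\bar y$.*

*Proof* Along a sequence converging to $(\alpha,x,u)$ the minimizers are bounded, because the objectives are $1$-strongly convex and have bounded subgradients at the feasible point $\hat y$. Strictly feasible points are dense in $C_x$, and each remains feasible for nearby parameters. Hence every cluster point of the minimizers is $Y_\alpha(x,u)$.

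The linear isomorphism $(x,y,v)\mapsto(x,y+v,y)$ takes $\operatorname{gph}L_\alpha$ to $\operatorname{gph}Y_\alpha$ over $X$. So $(\xi,a,b)$ is normal to the second graph exactly when $(\xi,a+b,a)$ is normal to the first.

Test a regular normal $(\xi,a,b)$ to $\operatorname{gph}Y_\alpha$ against the points $(x,u+sa,Y_\alpha(x,u+sa))$ with $s\downarrow0$. This gives $\|a\|\le\|b\|$, and the inequality passes to limiting normals. Consequently (1.1) is equivalent to $D^*Y_\alpha(\bar x,\bar y+v)(0)=\{0\}$. By the Mordukhovich criterion (Rockafellar and Wets 1998, Theorem 9.40), this is Lipschitz continuity of $Y_\alpha$ around $(\bar x,\bar y+v)$. ∎

**Definition 2.2** A *cell* is a $C^2$ map $\Gamma:D\to\mathbb R^m$, defined on an open set $D\subset X\times\mathbb R^d$ with $0\le d\le m$, such that:

- after a permutation of the coordinates of $y$, it has the form $\Gamma(x,\eta)=(\eta,\gamma(x,\eta))$;
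- $\Gamma(x,\eta)\in C_x$ on $D$, and each $f_j(x,\Gamma(x,\eta))$ is $C^2$ on $D$.

The lower-level data are *piecewise $C^2$* if there are countably many cells and a set $Z\subset X$, contained in countably many $C^1$ hypersurfaces, with the following property: whenever $x\in X\setminus Z$ and $y\in C_x$, one has $y=\Gamma(x,\eta)$ for one of the cells and some $\eta$.

The data are of *max type* if each $f_j$ and each $g_t$ is a maximum of finitely many $C^2$ functions, called its pieces.

Semialgebraic data, and more generally data definable in an o-minimal structure, are piecewise $C^2$. To see this, take a $C^2$ cell decomposition of $\mathbb R^n\times\mathbb R^m$ adapted to the data (van den Dries 1998, Chapter 7). Keep the feasible cells that lie over open cells of $X$, and let $Z$ be the union of the other cells of $X$. The kinks of different functions may meet in any way.

We use two standard facts (Evans and Gariepy 1992). Two locally Lipschitz maps have equal derivatives almost everywhere on the set where they agree. For a $C^1$ map between spaces of equal dimension, the measure of the image of a set is at most the integral of the absolute Jacobian over that set.

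**Lemma 2.3** *Let $U\subset X\times\mathbb R^m$ be open and convex, let $Y:U\to\mathbb R^m$ be continuous, and let $Z$ be as in Definition 2.2. Suppose that Borel sets $A_1,A_2,\dots\subset U$ cover $U\setminus(Z\times\mathbb R^m)$. Suppose also that on each $A_i$ the map $Y$ agrees with a $C^1$ map $\tilde Y_i$, defined on an open set, with $\|\nabla_x\tilde Y_i\|\le K$ almost everywhere on $A_i$. Then $Y$ is $K$-Lipschitz in $x$ on $U$.*

*Proof* We may take the $A_i$ disjoint. Fix unit vectors $e\in\mathbb R^n$ and $a\in\mathbb R^m$. Sard's theorem, applied to the projections of the hypersurfaces along $e$, shows that almost every line $s\mapsto(x+se,u)$ meets $Z\times\mathbb R^m$ in a countable set. By Fubini's theorem, the derivative bounds hold almost everywhere on almost every such line.

On a line with both properties, consider $\psi(s):=\langle a,Y(x+se,u)\rangle$ on a compact interval $I$. The part of $I$ corresponding to $A_i$ has an image of measure at most $K$ times its own. Hence the interval $\psi(I)$ has length at most $K|I|$. Continuity extends this estimate to all lines. ∎

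## 3 Stable weights of the lower-level multiobjective problem

Let $\mathcal P$ be the space of polynomial functions of degree at most $m$ on $\Delta$. Let $\mathcal W\subset\mathcal P$ consist of those members that are determinants of $(m+1)\times(m+1)$ matrices with affine entries. The first result transfers stability from some weights to others.

**Proposition 3.1** *Let the data be piecewise $C^2$, and let $\beta^1,\dots,\beta^k\in\Sigma(\bar x,\bar y)$ with $k\ge1$. Let $\bar\alpha\in\Delta$ and $\bar u$ satisfy $Y_{\bar\alpha}(\bar x,\bar u)=\bar y$. Then there are a constant $K$, an open ball $U$ about $(\bar x,\bar u)$ and a relatively open neighborhood $A$ of $\bar\alpha$ in $\Delta$ with the following properties.*

(i) *If $\alpha\in A\cap\Delta^\circ$ and $c>0$ satisfy*

$$
|P(\alpha)|\le c\max_i|P(\beta^i)|\qquad\text{for all }P\in\mathcal W,\tag{3.1}
$$

*then $Y_\alpha$ is Lipschitz in $x$ on $U$ with constant $cK(\min_j\alpha_j)^{-m}$.*

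(ii) *If the data are also of max type, then the maps $Y_\alpha$, $\alpha\in A$, are Lipschitz in $x$ on $U$ with a common constant.*

*Proof* **Step 1: changing the weight without moving the solution.** Given $(\alpha,x,u)$, put $y:=Y_\alpha(x,u)$. Choose $v^j\in\partial_yf_j(x,y)$ and $\nu\in N(y;C_x)$ with $u=y+\sum_j\alpha_jv^j+\nu$. Define the affine map

$$
u(\beta):=y+\sum_j\beta_jv^j+\nu\qquad(\beta\in\Delta).
$$

Then

$$
u(\alpha)=u,\qquad Y_\beta(x,u(\beta))=y\quad\text{for all }\beta\in\Delta.\tag{3.2}
$$

For $(\alpha,x,u)$ near $(\bar\alpha,\bar x,\bar u)$, the vectors $y$, $v^j$, $\nu$ are bounded, so that $u(\beta)\in\mathbb B_R$ for some fixed $R$. The set

$$
E_i:=\{(\bar x,w)\mid w\in\mathbb B_R,\ Y_{\beta^i}(\bar x,w)=\bar y\}
$$

is compact. By Lemma 2.1, there are $K$ and open sets $O_i\supset E_i$ such that $Y_{\beta^i}$ is locally $K$-Lipschitz on $O_i$.

As $(\alpha,x,u)\to(\bar\alpha,\bar x,\bar u)$, every cluster point of $(x,u(\beta^i))$ lies in $E_i$. We can therefore choose $A$ and $U$ so small that the preceding bounds hold and

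$$
(x,u(\beta^i))\in O_i\qquad(i=1,\dots,k)\tag{3.3}
$$

for all $(\alpha,x,u)\in A\times U$ and all choices of $v^j$ and $\nu$.

**Step 2: the derivative along a cell.** Fix one of the cells $\Gamma:D\to\mathbb R^m$, with partial Jacobians $\Gamma_x$ and $\Gamma_\eta$. For $\beta\in\Delta$ and $w\in\mathbb R^m$ put

$$
\Phi(x,\eta):=f_\beta(x,\Gamma(x,\eta))+\tfrac12\|\Gamma(x,\eta)\|^2-\langle w,\Gamma(x,\eta)\rangle .
$$

The matrices $H:=\nabla^2_{\eta\eta}\Phi$ and $B:=\nabla_x\nabla_\eta\Phi$ are affine in $(\beta,w)$.

If $Y_\beta(x,w)=\Gamma(x,\eta)$, strong convexity gives

$$
\Phi(x,\eta')\ge\Phi(x,\eta)+\tfrac12\|\Gamma(x,\eta')-\Gamma(x,\eta)\|^2 .
$$

Hence, at such a point,

$$
\nabla_\eta\Phi=0,\qquad H\succeq\Gamma_\eta^\top\Gamma_\eta\succeq I,\tag{3.4}
$$

and we define

$$
V:=\Gamma_x-\Gamma_\eta H^{-1}B.\tag{3.5}
$$

For $d=0$ this means $V=\Gamma_x$, and we set $\det H=1$.

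Split $w=(w',w'')\in\mathbb R^d\times\mathbb R^{m-d}$ according to the form of $\Gamma$. The equation $\nabla_\eta\Phi=0$ reads $w'=\theta_\beta(x,\eta,w'')$. Here $\theta_\beta$ is $C^1$ and affine in $w''$, with $\nabla_\eta\theta_\beta=H$ and $\nabla_x\theta_\beta=B$. Put

$$
\Theta_\beta(x,\eta,w''):=(x,\theta_\beta(x,\eta,w''),w''),
$$

$$
\Omega_\beta:=\{(x,\eta,w'')\mid Y_\beta(\Theta_\beta(x,\eta,w''))=\Gamma(x,\eta)\}.
$$

The set $\Omega_\beta$ is closed in $D\times\mathbb R^{m-d}$, and $V$ is continuous on it.

By (3.4), countably many open sets on which $\Theta_\beta$ is a $C^1$ diffeomorphism cover $\Omega_\beta$. On the image of each, the relation $\tilde Y\circ\Theta_\beta=\Gamma$ defines a $C^1$ map $\tilde Y$. At the images of points of $\Omega_\beta$ in that open set,

$$
\tilde Y=Y_\beta,\qquad\nabla_x\tilde Y=V.\tag{3.6}
$$

As the cell varies, the sets $\Theta_\beta(\Omega_\beta)$ cover $(X\setminus Z)\times\mathbb R^m$.

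**Step 3: an exceptional set independent of the weight.** Let $y=\Gamma(x,\eta)$. The fiber of $\Omega_\beta$ over $(x,\eta)$ is the image of the convex set $y+L_\beta(x,y)$ under $w\mapsto w''$. This set lies in the affine space $w'=\theta_\beta(x,\eta,w'')$, on which the projection is injective. So the fiber is convex and has dimension $\dim L_\beta(x,y)$.

For $\beta\in\Delta^\circ$, the subspace parallel to $L_\beta(x,y)$ is the sum of the subspaces parallel to the sets $\partial_yf_j(x,y)$ and $N(y;C_x)$. It does not depend on $\beta$. Call $(x,\eta)$ *full* if its dimension is $m-d$.

By (3.6) and the choice of $O_i$, the points of $\Omega_{\beta^i}\cap\Theta_{\beta^i}^{-1}(O_i)$ with $\|V\|>K$ form a null set. Each fiber of this null set is relatively open in the corresponding fiber of $\Omega_{\beta^i}$. Over a full point it is therefore empty or of positive measure; when $d=m$ we use counting measure on $\mathbb R^0$. By Fubini's theorem, there is a null set $D_0\subset D$ such that these fibers are empty over all full points outside $D_0$, for every $i$.

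Now let $\alpha\in A\cap\Delta^\circ$. By Fubini's theorem again, almost every point of $\Omega_\alpha$ lies over a full point outside $D_0$. In view of (3.6) and Lemma 2.3, it suffices to bound $\|V\|$ at such points of $\Omega_\alpha\cap\Theta_\alpha^{-1}(U)$, by a constant independent of the cell.

Fix one such point, let $(x,u)$ be its image under $\Theta_\alpha$, and form $u(\beta)$ as in Step 1. Denote by $H(\beta)$, $B(\beta)$, $V(\beta)$ the matrices at $(x,\eta)$ for the pair $(\beta,u(\beta))$. By (3.2)–(3.4) and the choice of $D_0$,

$$
H(\cdot),\,B(\cdot)\text{ are affine on }\Delta,\qquad H(\beta)\succeq I,\qquad\|V(\beta^i)\|\le K.\tag{3.7}
$$

**Step 4: proof of (i).** For unit vectors $a\in\mathbb R^m$ and $e\in\mathbb R^n$, the Schur complement formula gives

$$
P(\beta):=\det\begin{pmatrix}H(\beta)&B(\beta)e\\ a^\top\Gamma_\eta&a^\top\Gamma_xe\end{pmatrix}=\det H(\beta)\cdot\langle a,V(\beta)e\rangle .
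$$

The last row is constant, so $\deg P\le d\le m$. Padding the matrix with an identity block shows that $P\in\mathcal W$. Moreover,

$$
H(\beta^i)=\sum_j\beta^i_jH(e^j)\preceq(\min_j\alpha_j)^{-1}H(\alpha).
$$

Together with (3.7), this yields $|P(\beta^i)|\le K(\min_j\alpha_j)^{-m}\det H(\alpha)$. Now (3.1) gives $\|V(\alpha)\|\le cK(\min_j\alpha_j)^{-m}$.

**Step 5: proof of (ii).** The Hessian of a $C^2$ function vanishes almost everywhere on its zero set. After enlarging $D_0$ by a null set, we may therefore assume two things at our point $(x,\eta)$. If a piece $h$ of $f_j$ is active at $(x,y)$, then $h(x,\Gamma)$ and $f_j(x,\Gamma)$ have the same Hessian. If a piece $h$ of a constraint vanishes at $(x,y)$, then $h(x,\Gamma)$ has zero Hessian.

Write each $v^j$ as a convex combination of $y$-gradients of active pieces of $f_j$. Write $\nu$ as a nonnegative combination of $y$-gradients of vanishing constraint pieces. By convexity and (2.1), the coefficients of the latter combination sum to at most $\langle\nu,y-\hat y\rangle/\delta$, which is bounded.

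Use the same coefficients, with the factors $\alpha_j$ for the objectives, to combine the pieces themselves. Add $\frac12\|\cdot\|^2-\langle u,\cdot\rangle$ in the variable $y$, and call the result $\ell$. Then $\nabla_y\ell(x,y)=0$ and $\|\nabla^2\ell(x,y)\|\le M$, where $M$ is independent of $\alpha$, the cell and the point.

The functions $\ell(x,\Gamma)$ and $\Phi$ have the same Hessian at $(x,\eta)$. Hence

$$
H(\alpha)=\Gamma_\eta^\top\ell_{yy}\Gamma_\eta,\qquad B(\alpha)=\Gamma_\eta^\top(\ell_{yy}\Gamma_x+\ell_{yx}),
$$

and so $\Gamma_\eta^\top(\ell_{yy}V(\alpha)+\ell_{yx})=0$.

For a unit vector $e$, the vector $z:=(V(\alpha)-V(\beta^1))e$ lies in the range of $\Gamma_\eta$ by (3.5). Using (3.4), we obtain

$$
\|z\|^2\le\langle z,\ell_{yy}z\rangle=-\langle z,(\ell_{yy}V(\beta^1)+\ell_{yx})e\rangle\le M(K+1)\|z\|.
$$

Thus $\|V(\alpha)\|\le K+M(K+1)$. This proves (ii) for $\alpha\in A\cap\Delta^\circ$, and continuity in $\alpha$ extends it to $A$. ∎

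We can now describe the set of stable weights.

**Theorem 3.2** *Let the data be piecewise $C^2$, and let $\bar y\in C_{\bar x}$.*

(i) *The set $\Sigma(\bar x,\bar y)$ is the set of common zeros in $\Delta^\circ$ of a family of polynomials of degree at most $m$.*

(ii) *If the data are also of max type and $\Sigma(\bar x,\bar y)\ne\emptyset$, then every $\alpha\in\Delta$ is stable at $(\bar x,\bar y)$.*

*Proof* Write $\Sigma$ for $\Sigma(\bar x,\bar y)$. If it is empty, use the polynomial $1$. Otherwise, let $\alpha\in\Delta^\circ$ be a common zero of all $P\in\mathcal P$ that vanish on $\Sigma$. Since $\mathcal P$ is finite-dimensional, evaluation at $\alpha$ is a linear combination of evaluations at finitely many points $\beta^i\in\Sigma$. So (3.1) holds for some $c$.

Apply Proposition 3.1(i) with $\bar\alpha=\alpha$ and with each $\bar u$ such that $Y_\alpha(\bar x,\bar u)=\bar y$. Since $Y_\alpha$ is nonexpansive in $u$, Lemma 2.1 gives $\alpha\in\Sigma$. This proves (i). Assertion (ii) follows in the same way from Proposition 3.1(ii). ∎

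**Remark 3.3** Suppose that the objectives are differentiable in $y$ and no constraint is active. If $\alpha$ is a Lagrange multiplier of $\bar y$, then Definition 1.1 involves only $v=0$. For piecewise $C^2$ data, condition (1.1) therefore holds either on the whole of a segment of positive multipliers or at no more than $m$ of its points.

In the presence of kinks it is essential to include all $v$. Take $n=m=1$, $r=0$, and

$$
f_1(x,y):=\max\{|y|,\ y+y^2-|x|\},\qquad f_2(x,y):=f_1(x,y)-2y.
$$

If $\alpha_2<\frac12$, then $Y_\alpha=0$ near $(0,0)$. If $\alpha_2=\frac12$, then $Y_\alpha(x,u)=\sqrt{|x|}$ whenever $\sqrt{|x|}\le u\le3\sqrt{|x|}$. So (1.1) at $(\bar x,\bar y,v)=(0,0,0)$ holds on an interval of weights and fails at its endpoint $(\frac12,\frac12)$.

We turn to the converse of Theorem 3.2(i). Say that a polynomial $P$ on $\Delta$ has *length at most $m$* if $P=p_m$, where

$$
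p_0=1,\qquad p_i=\sum_{s<i}\ell_{is}\,p_s\quad(i=1,\dots,m)\tag{3.8}
$$

with affine functions $\ell_{is}$. This is computation by an algebraic branching program. A product of $m$ affine functions has length at most $m$. Every polynomial has finite length, since one can generate the monomials in order of degree and then take a linear combination.

**Theorem 3.4** *Let $P$ have length at most $m$. There is an unconstrained lower-level problem with $n=1$ and $m$ variables, whose objectives are $C^1$, piecewise $C^2$ and strongly convex in $y$, such that $S(0)=\{0\}$ and*

$$
\Sigma(0,0)=\{\alpha\in\Delta^\circ\mid P(\alpha)=0\}.
$$

*In particular, every real algebraic subset of $\Delta^\circ$ is a set of stable weights for some $m$.*

*Proof* **Step 1: a sequence of linear systems.** We construct symmetric matrices $H^k(\alpha)\succ0$ and vectors $b^k(\alpha)$, affine in $\alpha\in\Delta$, such that $r_k:=(H^k)^{-1}b^k$ satisfies

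$$
\sup_k\|r_k(\alpha)\|<\infty\iff P(\alpha)=0.\tag{3.9}
$$

Let $T:=(\ell_{is})_{1\le s<i\le m}$ be the strictly lower triangular matrix from (3.8), and let $b:=(\ell_{i0})_i$. Then $\mathbf p:=(p_1,\dots,p_m)=(I-T)^{-1}b$. For $\rho>0$ put

$$
Q:=\operatorname{diag}(\rho,\rho^2,\dots,\rho^m),\qquad\hat H:=I-QTQ^{-1}-(QTQ^{-1})^\top.
$$

As $\rho\downarrow0$, we have $\hat H=I+O(\rho)$ and $Q^{-1}\hat HQ=I-T+O(\rho^2)$, uniformly on $\Delta$. Hence $\hat H\succ0$ for small $\rho$, and $Q^{-1}\hat H^{-1}Qb\to\mathbf p$ uniformly.

Let $J_k:=\operatorname{diag}(1,\dots,1,k)$ and $E:=QJ_k^{-1}$, and define $H^k:=E\hat HE$ and $b^k:=EQb$. Then $r_k=J_kQ^{-1}\hat H^{-1}Qb$. Choose $\rho=\rho_k$ so small that $\|r_k-J_k\mathbf p\|\le1$ on $\Delta$. This gives (3.9).

**Step 2: one block of the data.** Fix $k\ge1$, and write $H_j:=H^k(e^j)$ and $b_j:=b^k(e^j)$. Let $I_k:=(2^{-k},2^{-k+1})$, with midpoint $x_k$. Choose $\psi\in C_c^\infty(I_k)$ with values in $[0,1]$ and equal to $1$ on an open interval $I'\ni x_k$. Let $\kappa\ge1$ bound $|\psi'|$ and all $\|H_j\|^{1/2}$ and $\|b_j\|$. Put $\varepsilon:=4^{-k}\kappa^{-2}$.

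For $\sigma\in(0,1)$, choose a smooth function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ near $0$, is supported in $\mathbb B_{\sigma^2}$, and satisfies $\|y\|\,\|\nabla\chi(y)\|\le\sigma$. A slowly varying function of $\log\|y\|$ will do.

Then choose $\vartheta\in C_c^\infty(I')$ with $|\vartheta'|\le1$, $\vartheta(x_k)=0$ and $\vartheta'(x_k)=1$. Take its support so short that

$$
\sup|\vartheta|\le\sigma,\qquad\sup|\vartheta|\cdot\sup\|\nabla^2(\chi\langle b_j,\cdot\rangle)\|\le\sigma\quad\text{for all }j.
$$

Define

$$
h^k_j(x,y):=\varepsilon\Big[\psi(x)\Big(\sqrt{\sigma^2+\langle H_jy,y\rangle}-\sigma\Big)+\sigma^{-1}\vartheta(x)\chi(y)\langle b_j,y\rangle\Big].
$$

On $I'\times\mathbb B_{\sigma^2}$ we have, uniformly as $\sigma\downarrow0$ with $k$ fixed,

$$
\frac\sigma\varepsilon\nabla^2_{yy}h^k_j=H_j+O(\sigma),\qquad\frac\sigma\varepsilon\nabla^2_{yx}h^k_j=\vartheta'\chi\,b_j+O(\sigma).\tag{3.10}
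$$

Outside this set the second term of $h^k_j$ vanishes locally. There $\nabla^2_{yy}h^k_j\succeq0$ and $\|\nabla^2_{yx}h^k_j\|\le\varepsilon\kappa^2\le1$.

Put $h^k_\alpha:=\sum_j\alpha_jh^k_j$. By (3.10) we can fix $\sigma=\sigma_k$ so that each $h^k_j$ is convex in $y$ and

$$
\big\|(2I+\nabla^2_{yy}h^k_\alpha)^{-1}\nabla^2_{yx}h^k_\alpha-\vartheta'\chi\,r_k(\alpha)\big\|\le1\tag{3.11}
$$

on $I'\times\mathbb B_{\sigma^2}$, for all $\alpha\in\Delta$. By the preceding paragraph, (3.11) then holds everywhere.

**Step 3: assembling the blocks.** Put

$$
f_j(x,y):=\tfrac12\|y\|^2+\sum_{k\ge1}h^k_j(x,y).
$$

We have $|h^k_j|\le2\cdot4^{-k}\|y\|$ and $\|\nabla h^k_j\|\le4^{-k}(4+\|y\|)$, so the series converges in $C^1$ on bounded sets. The functions $f_j$ are strongly convex in $y$ and smooth off $\{x=0\}$. They are therefore piecewise $C^2$ with $Z=\{0\}$. Since $f_j(0,y)=\frac12\|y\|^2$, we have $S(0)=\{0\}$ and $Y_\alpha(0,u)=u/2$.

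For $x\in I_k$, the implicit function theorem gives

$$
\nabla_xY_\alpha=-(2I+\nabla^2_{yy}h^k_\alpha)^{-1}\nabla^2_{yx}h^k_\alpha .
$$

At all other $x\ne0$ the derivative is zero. Also $Y_\alpha(x_k,0)=0$. By (3.11),

$$
\|\nabla_xY_\alpha\|\le\|r_k(\alpha)\|+1\ \text{ on }I_k\times\mathbb R^m,\qquad\|\nabla_xY_\alpha(x_k,0)\|\ge\|r_k(\alpha)\|-1.
$$

So the continuous map $Y_\alpha$ is Lipschitz around $(0,0)$ exactly when the sequence $r_k(\alpha)$ is bounded. Lemma 2.1 and (3.9) prove the first assertion. The second follows because a real algebraic set is the zero set of a single sum of squares. ∎

Call a subset of $\Delta^\circ$ a *test set* for $(m,q)$ if, for all piecewise $C^2$ data with these dimensions and all reference points, its inclusion in $\Sigma(\bar x,\bar y)$ implies $\Sigma(\bar x,\bar y)=\Delta^\circ$. Let $\tau(m,q)$ be the least cardinality of a test set. Polynomial interpolation and Theorem 3.2 give $\tau(m,q)\le\binom{m+q-1}{m}$. When $m$ and $q$ are both large, the true number is much smaller.

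**Theorem 3.5**

(i) *Almost every choice of $q(m+1)^2$ weights in $\Delta^\circ$ is a test set.*

(ii) *For $q=2$, a set is a test set if and only if it has at least $m+1$ elements.*

(iii) *For $q\ge3$,*

$$
\tfrac14(q-2)m^2\le\tau(m,q)\le q(m+1)^2 .
$$

*Proof* (i) Put $k:=q(m+1)^2$. An affine function on $\Delta$ has $q$ coefficients, so $\mathcal W$ is a semialgebraic cone of dimension at most $k$. The intersection $\mathcal W_1$ of its closure with a Euclidean unit sphere of $\mathcal P$ is compact and semialgebraic, of dimension at most $k-1$.

Each $P\in\mathcal W_1$ vanishes on a subset of $\Delta$ of dimension at most $q-2$. Hence the tuples $(\beta^1,\dots,\beta^k)$ on which some $P\in\mathcal W_1$ vanishes form a semialgebraic set of dimension at most

$$
k-1+k(q-2)<k(q-1).
$$

This set is null in $\Delta^k$. For any other tuple, $\max_i|P(\beta^i)|$ has a positive minimum on $\mathcal W_1$. Then (3.1) holds for all $\alpha$ with a suitable $c$, and Proposition 3.1(i) and Lemma 2.1 show that the tuple is a test set.

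(ii) Sufficiency follows from Theorem 3.2(i). Any set of at most $m$ weights is the zero set of a product of $m$ nonzero affine functions, so Theorem 3.4 gives necessity.

(iii) The upper bound follows from (i). For the lower bound, use $\alpha_1,\dots,\alpha_{q-1}$ as coordinates on $\Delta$ and put $d:=\lceil m/2\rceil$. Consider the polynomials

$$
\sum_{0\le a,b<d}\ell_{ab}\,\alpha_1^a\alpha_2^b,
$$

where the $\ell_{ab}$ are affine functions of $\alpha_3,\dots,\alpha_{q-1}$, and are constants if $q=3$. They form a vector space of dimension $(q-2)d^2$.

Each has length at most $2d-1\le m$. Indeed, $d-1$ steps of (3.8) produce the powers of $\alpha_1$, and $d$ further steps carry out Horner's scheme in $\alpha_2$. A set with fewer than $(q-2)d^2$ elements lies in the zero set of a nonzero member of this space. By Theorem 3.4, it is not a test set. ∎

## 4 Lipschitz properties of the weak Pareto map in multiobjective bilevel optimization

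In this section the functions $f_j(x,\cdot)$, $x\in X$, are strongly convex with a common modulus $\mu>0$. Let $y_\alpha(x)$ be the minimizer of $f_\alpha(x,\cdot)$ over $C_x$. It is continuous in $(\alpha,x)$, by the argument of Lemma 2.1. Weighted-sum scalarization (Ehrgott 2005) gives

$$
S(x)=\{y_\alpha(x)\mid\alpha\in\Delta\}.
$$

**Theorem 4.1** *Let the objectives be strongly convex as above, and let the data be piecewise $C^2$ and of max type. Suppose that at each $\bar y\in S(\bar x)$ some positive weight is stable. Then $S$ is Lipschitz near $\bar x$ in the Hausdorff distance.*

*Proof* We have $y_\alpha(x)=Y_\alpha(x,y_\alpha(x))$, and $Y_\alpha(x',\cdot)$ is Lipschitz with constant $1/(1+\mu)$. Therefore

$$
\|y_\alpha(x)-y_\alpha(x')\|\le\frac{1+\mu}\mu\,\|Y_\alpha(x,y_\alpha(x))-Y_\alpha(x',y_\alpha(x))\|.
$$

Given $\bar\alpha\in\Delta$, apply Proposition 3.1(ii) with $\bar u=\bar y=y_{\bar\alpha}(\bar x)$. It shows that the maps $y_\alpha$, for $\alpha$ near $\bar\alpha$, are Lipschitz with a common constant on a common neighborhood of $\bar x$. Compactness of $\Delta$ completes the proof. ∎

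The positive weight in Theorem 4.1 cannot be replaced by the $q$ vertices of $\Delta$. The mechanism in the next example, two nearly parallel kinks, is in the spirit of Robinson (1982).

**Example 4.2** Let $n=m=2$, $r=0$, $x=(s,t)$, and

$$
f_1=|y_2+sy_1|+\tfrac12\|y\|^2,\qquad f_2=|y_2-sy_1-t|+\tfrac12\|y\|^2,
$$

$$
f_3=\tfrac12\|y-(1,1)\|^2,\qquad f_4=\tfrac12\|y-(1,-1)\|^2 .
$$

The data are semialgebraic and of max type. The proximal point of $|\langle a,y\rangle-t|+\frac12\|y\|^2$ at $u$ is $(u-\lambda a)/2$, where $\lambda$ is the projection of $(\langle a,u\rangle-2t)/\|a\|^2$ onto $[-1,1]$. Here $\|a\|\ge1$, so all four vertices of $\Delta$ are stable at every point.

Let $0<s<\frac12$. For $x=(s,s^2)$, the point $y=(-s/2,s^2/2)$ lies on both kinks, and

$$
y+\tfrac12\Big(\tfrac{1-s^2}2\,(s,1)-\tfrac{1+s^2}2\,(-s,1)\Big)=0 .
$$

So it minimizes $f_1+f_2$ and belongs to $S(s,s^2)$.

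For $x=(s,0)$, no point with $y_1<0$ is weakly Pareto optimal. If $|y_2|\le|y_1|$, the origin is strictly better in all four objectives. If $\pm y_2>|y_1|$, then $(2,\mp1)$ is a descent direction for all four.

Thus the Hausdorff distance between $S(s,s^2)$ and $S(s,0)$ is at least $s/2$, and $S$ is not Lipschitz near $0$. Neither is the optimistic value $\min\{y_1\mid y\in S(x)\}$.

Note also that $S(0)$ has interior points. At $x=0$ and $y=(0.9,0.1)$, the origin lies in the interior of the triangle spanned by the gradients of $f_1$, $f_3$ and $f_4$.

The next theorem shows that such fast movements of $S(x)$ sweep out little volume. It needs neither piecewise smoothness nor any condition linking different objectives.

**Theorem 4.3** *Let the objectives be strongly convex as above. Suppose that, for all $j$, all $y\in\mathbb R^m$ and all $v\in\partial_yf_j(\bar x,y)$,*

$$
(\xi,0)\in\partial^2_yf_j(\bar x,y,v)(0)\ \Longrightarrow\ \xi=0.\tag{4.1}
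$$

*Then there is $c>0$ such that, for $x,x'$ near $\bar x$,*

$$
\operatorname{vol}\big(S(x)\,\triangle\,S(x')\big)\le c\,\|x-x'\|,
$$

*where $\operatorname{vol}$ is Lebesgue measure on $\mathbb R^m$.*

*Proof* We shrink $X$ several times without further mention.

**Step 1: removing the constraints.** Let $S^0(x)$ be the weak Pareto set of the unconstrained problem. Choose $R$ such that $S^0(x)\cup\{\hat y\}\subset\mathbb B_R$ for $x\in X$. The sets $S(x)$ and $S^0(x)\cap C_x$ differ only on the boundary of $C_x$, which is null.

Let $\ell$ be a Lipschitz constant of the $g_t$ on $X\times\mathbb B_R$, and put $\lambda:=\ell\|x-x'\|/\delta\le1$. By (2.1), the homothety $y\mapsto(1-\lambda)y+\lambda\hat y$ maps $C_x\cap\mathbb B_R$ into $C_x\cap C_{x'}\cap\mathbb B_R$. Hence

$$
\operatorname{vol}\big((C_x\setminus C_{x'})\cap\mathbb B_R\big)\le m\lambda\operatorname{vol}\mathbb B_R .
$$

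It therefore suffices to treat the case $r=0$.

Let $M$ bound the subgradients $\partial_yf_j$ on $X\times\mathbb B_{R+2}$. Adding the quadratic growth inequalities at $y_\alpha(x)$ and $y_\beta(x)$ gives $\mu\|y_\alpha(x)-y_\beta(x)\|\le M\|\alpha-\beta\|_1$. Consequently

$$
\{y_\alpha(x)\mid\alpha\text{ has at most }m\text{ nonzero entries}\}\quad\text{is a null set.}\tag{4.2}
$$

This settles the case $q\le m$, so assume $q>m$.

**Step 2: an inequality that survives averaging.** By (4.1), Lemma 2.1 and compactness, each $Y_{e^j}$ is $K$-Lipschitz in $x$ on $X\times\mathbb B_{R+2+M}$, for some $K$. Fix $j$ and $0<\varepsilon<\min\{1,1/\mu\}$, and consider the Moreau envelope

$$
\varphi(x,y):=\min_z\Big\{f_j(x,z)+\tfrac1{2\varepsilon}\|z-y\|^2\Big\}.
$$

It is $(\mu/2)$-strongly convex in $y$, and $\nabla_y\varphi$ is $(1/\varepsilon)$-Lipschitz in $y$. On $X\times\mathbb B_{R+2}$ we have $\|\nabla_y\varphi\|\le M$ and $0\le f_j-\varphi\le\varepsilon M^2/2$.

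Given $(x,y)$ in this set, put $w:=\nabla_y\varphi(x,y)$, $z:=y-\varepsilon w$ and $u:=z+w$. Then $z=Y_{e^j}(x,u)$. For $x'\in X$, put $z':=Y_{e^j}(x',u)$, $w':=u-z'$ and $y':=z'+\varepsilon w'$. Then

$$
\nabla_y\varphi(x',y')=w',\qquad\|w'-w\|\le K\|x'-x\|,\qquad\|y'-y\|\le K\|x'-x\|.
$$

It follows that $\nabla_y\varphi$ is Lipschitz on $X\times\mathbb B_{R+2}$. Letting $x'\to x$ at a point of differentiability gives $\|\nabla^2_{yx}\varphi\|\le K(1+\|\nabla^2_{yy}\varphi\|)$. With $K_1:=K(1+2/\mu)$, we obtain almost everywhere

$$
\|\nabla_y\varphi\|\le M,\qquad\nabla^2_{yy}\varphi\succeq\tfrac\mu2I,\qquad\|\nabla^2_{yx}\varphi\|\le K_1\operatorname{tr}\nabla^2_{yy}\varphi .\tag{4.3}
$$

These conditions are convex, so they are preserved by mollification and by convex combinations. Thus $f_j$ is a uniform limit on $X\times\mathbb B_{R+1}$ of smooth functions $\tilde f_j$ such that every $\tilde f_\alpha:=\sum_j\alpha_j\tilde f_j$ satisfies (4.3).

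**Step 3: the swept volume for smooth data.** For a close enough approximation, the minimizer $\tilde y(x,\alpha)$ of $\tilde f_\alpha(x,\cdot)$ over $\mathbb B_{R+1}$ is an interior point for all $(x,\alpha)$. It is then smooth in $(x,\alpha)$. Let $\Pi(x,y)$ be the convex hull of the vectors $v^j:=\nabla_y\tilde f_j(x,y)$, and put

$$
\tilde S(x):=\{y\in\mathbb B_{R+1}\mid0\in\Pi(x,y)\}.
$$

Let $y\in\tilde S(x)\triangle\tilde S(x')$ and $x_s:=x+s(x'-x)$. The conditions $0\in\operatorname{int}\Pi(x_s,y)$ and $0\notin\Pi(x_s,y)$ are both open in $s$. So $0$ is a boundary point of $\Pi(x_s,y)$ for some $s\in[0,1]$. Carathéodory's theorem, applied in a supporting hyperplane, gives $y=\tilde y(x_s,\alpha)$ with $\alpha$ in a face of $\Delta$ that has $m$ vertices.

Parametrize the face with vertices $e^{j_1},\dots,e^{j_m}$ by $\alpha_{j_2},\dots,\alpha_{j_m}$. Write $H:=\nabla^2_{yy}\tilde f_\alpha$ and $B:=\nabla^2_{yx}\tilde f_\alpha$. The map $(s,\alpha)\mapsto\tilde y(x_s,\alpha)$ has the square Jacobian matrix

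$$
-H^{-1}\big[\,B(x'-x),\ v^{j_2}-v^{j_1},\ \dots,\ v^{j_m}-v^{j_1}\big].
$$

By (4.3) and Hadamard's inequality, the absolute value of its determinant is at most

$$
K_1\frac{\operatorname{tr}H}{\det H}(2M)^{m-1}\|x'-x\|\le mK_1\Big(\frac{4M}\mu\Big)^{m-1}\|x'-x\|.
$$

The parameter domain has measure at most $1$. Summing over the faces, we get

$$
\operatorname{vol}\big(\tilde S(x)\triangle\tilde S(x')\big)\le\binom qm mK_1\Big(\frac{4M}\mu\Big)^{m-1}\|x'-x\|.\tag{4.4}
$$

**Step 4: passing to the limit.** Fix $x$. For almost every $y\in\mathbb B_{R+1}$, all the functions $f_j(x,\cdot)$ are differentiable at $y$. By (4.2) and Carathéodory's theorem, for almost every such $y$ the origin is not on the boundary of the convex hull of their gradients.

At these points the gradients of the convex approximations converge (Rockafellar 1970, Theorem 24.5). Hence the characteristic function of $\tilde S(x)$ converges almost everywhere to that of $S(x)$. The same holds at $x'$, and dominated convergence transfers (4.4) to $S$. ∎

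A leader who regards all weak Pareto reactions as equally likely holds the neutral belief in the sense of Salas and Svensson (2023).

**Corollary 4.4** *Under the assumptions of Theorem 4.3, let $\operatorname{vol}S(\bar x)>0$. Then the neutral upper-level objectives*

$$
x\mapsto\frac1{\operatorname{vol}S(x)}\int_{S(x)}F_i(x,y)\,dy,\qquad i=1,\dots,p,
$$

*are Lipschitz near $\bar x$.*

*Proof* The sets $S(x)$ are uniformly bounded near $\bar x$, and the $F_i$ are locally Lipschitz. By Theorem 4.3, both the integral and the volume are Lipschitz in $x$. The volume stays away from zero. ∎

**Remark 4.5** Cotrina et al. (2025) obtain Lipschitz continuity of neutral objectives for convex response sets that are Lipschitz in the Hausdorff distance. Corollary 4.4 requires neither property. It applies to Example 4.2, where the optimistic value is not Lipschitz.

Positive volume requires $q>m$, by (4.2). For arbitrary $q$ and $\varepsilon>0$, Theorem 4.3 can instead be applied to the $2mq$ objectives $f_j\pm\varepsilon y_i$, which also satisfy (4.1). Their weak Pareto set is

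$$
\{y\in C_x\mid\|v\|_1\le\varepsilon\text{ for some }\alpha\in\Delta\text{ and }v\in L_\alpha(x,y)\}.
$$

So, under the same assumptions, this set of approximately stationary reactions is Lipschitz in volume as well.
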